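# The resolution limit of the empirical variogram of a differentiable Gaussian field

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary Gaussian field in dimension $d\le 3$ is observed at $n$ independent random sites, whose density is bounded and constant on some cube. The volume of the region, of order $\lambda^d$, and the intensity $\eta=n/\lambda^d$ both diverge. We bound the information that remains when the observed values are replaced by the empirical or kernel semivariogram. The lags are assumed to be bounded, and their number is small compared with the cube roots of the volume and of the number of pairs per lag. The sites remain known, and the semivariogram may be processed in any way.

For Matérn smoothness $\nu>1$ and a smooth design density, the optimal rate for the microergodic parameter is then $n^{-1/2}\eta^{(\nu-1)/(2\nu-2+d)}$. The complete data give $n^{-1/2}$, and so does the semivariogram when $\nu<1$. For $\nu>1$, the same designs and a bounded number of lags, the highest frequency that can be resolved has exact order $(n\eta)^{1/(4\nu-4+d)}$. If $\nu>1+d/4$ and $\lambda$ grows slowly enough, no rule that computes kriging weights from the semivariogram is asymptotically efficient both for the Matérn field and for its small-scale perturbations. This last result includes the uniform design.

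*MSC:* primary 62M30; secondary 62B15, 62G20

*Keywords:* Isotropy; Kernel; Kriging; Matérn model; Minimax rate; Random design; Total variation; Variogram

## 1. Introduction

Let $\{Z(s): s\in\mathbb R^d\}$ be a stationary Gaussian field with semivariogram $\gamma$, observed at sites $s_1,\dots,s_n$. The usual geostatistical analysis begins by computing

$$
\hat\gamma_h(r)=\frac{\sum_{i,j}K\big((r-|s_i-s_j|)/h\big)\,(Z(s_i)-Z(s_j))^2}{2\sum_{i,j}K\big((r-|s_i-s_j|)/h\big)} \tag{1}
$$

at finitely many lags $r$. A uniform kernel gives the estimator of Matheron (1963). A valid model is then fitted to these values, either parametrically, as in Cressie (1985), or nonparametrically, as in Shapiro and Botha (1991). The kriging weights are derived from the fit.

García-Soidán et al. (2004) studied this procedure under the random design of Hall and Patil (1994), in which the region expands while the sites become dense. They treated the bandwidth, the correction at the origin and the valid fit. They also recalled the objection of Stein (1999) that the empirical semivariogram says little about the smoothness of a differentiable field. This leaves a basic question open. Can a better choice of kernel, bandwidth or fitting method overcome the objection, or is the information already lost when (1) is computed?

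Earlier results concern either particular estimators or the complete data. Lahiri et al. (2002) compare least-squares variogram fits with one another. Bachoc et al. (2019) compare pairwise and full likelihood for the exponential model on the line. Loh (2015) and Loh et al. (2021) estimate smoothness from irregular sites by higher-order quadratic variations, which require more than (1). Efficiency bounds for the complete data under infill are developed in arXiv:2612.19977. To our knowledge, no lower bound has been given that applies to every function of the empirical semivariogram and separates it from the complete data.

We prove such a bound for $d\le3$, bounded lags and a moderate number of lags. The reason for the loss is simple. For a differentiable field, the squared increment over a short lag $u$ is close to $(u\cdot\nabla Z)^2$. With random sites, the sum of these terms fluctuates, and the fluctuation hides the smaller terms that describe the smoothness. The difficulty is that the sites are known and (1) is computed exactly, so the fluctuation is not an independent noise. We show that it nevertheless cannot be removed.

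There are two thresholds in the Matérn smoothness $\nu$. For smooth design densities, variogram fitting can attain the rate $n^{-1/2}$ if $\nu<1$, and it loses an exact power of the sampling intensity if $\nu>1$. If $\nu>1+d/4$ and the region grows slowly, the semivariogram does not even resolve the scale of the spacing between sites. Kriging based on it then fails to be efficient in general.

Section 2 contains the hypotheses. Section 3 gives the main inequality and the resolution limit, with applications to parametric fitting in Section 3.1, to the nugget effect in Section 3.2 and to kriging in Section 3.3. The proofs are in Section 4.

## 2. Notation and technical details

Throughout, $d\in\{1,2,3\}$ and $\lambda=\lambda_n\geq1$. Put

$$
\eta=n/\lambda^d,\qquad N=n\eta .
$$

Thus $\eta\ge1$ is the order of the sampling intensity, and $N$ is the order of the number of pairs at bounded distance. In all limits, $\lambda\to\infty$ and $\eta\to\infty$.

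**(S1)** $s_i=\lambda U_i$, where the $U_i$ are independent of each other and of the field. Their common density $p$ is bounded, compactly supported and equal to a positive constant on some cube $Q$.

This includes the uniform design. Write $p_\lambda(x)=\lambda^{-d}p(x/\lambda)$. The next condition removes edge effects and is used only where stated.

**(S2)** $p$ is infinitely differentiable on $\mathbb R^d$.

Spectral densities are even and are normalized so that $\gamma_f(u)=\int(1-\cos\omega\cdot u)f(\omega)\,d\omega$. Write $\langle\omega\rangle=1+|\omega|$.

**(S3)** $Z$ is a centered stationary Gaussian field whose spectral density satisfies $c_0\langle\omega\rangle^{-A}\le f(\omega)\le C_0\langle\omega\rangle^{-2\nu-d}$, for positive constants $c_0,C_0,A,\nu$.

The field is mean-square differentiable if $\nu>1$. The main example is the Matérn density

$$
f(\omega)=\theta\,(\alpha^2+|\omega|^2)^{-\nu-d/2},\qquad \theta,\alpha>0, \tag{2}
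$$

in which $\theta$ is the microergodic parameter; see Stein (1999).

For a weight function $w$ and fields $Y,Y'$, define

$$
T_w(Y,Y')=\sum_{i<j}w(s_i-s_j)\,(Y(s_i)-Y(s_j))(Y'(s_i)-Y'(s_j)),\qquad T_w=T_w(Z,Z).
$$

**(S4)** $W=W_n$ is a nonrandom linear space, of dimension $m=m_n$, of bounded even functions that vanish for $|u|>L$. The constant $L\geq 1$ is fixed, and functions equal almost everywhere are identified.

**(S5)** With $I(w)=\int w(u)^2|u|^4\,du$, the number $N_W>0$ satisfies
$$\int w(u)^4|u|^8\,du\le (N/N_W)\,I(w)^2\quad\text{for all } w\in W.$$

The *variogram data* are

$$
\mathcal V=\big(s_1,\dots,s_n,\ (T_w)_{w\in W}\big).
$$

Let $d_{\mathcal V}(f,f')$ be the total variation distance between the laws of $\mathcal V$ under the spectral densities $f$ and $f'$. Our restriction on the number of lags is expressed through

$$
\varepsilon_n=\eta^{-1}+\big\{m^3(\lambda^{-d}+N_W^{-1})\big\}^{1/2}. \tag{3}
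$$

**Remark 2.1.** The number $N_W$ measures the pairs available per lag. Divide $[0,L]$ into distance classes, and let $W$ consist of the functions that are polynomials in $|u|$ of a fixed degree on each class. The supremum of a polynomial of fixed degree on an interval is at most a constant times its root mean square on the upper half of that interval. Hence $\sup w^2|u|^4\le C\,I(w)/v$, where $v$ is the smallest volume of the corresponding shells. So (S5) holds with $N_W\asymp Nv$, the order of the smallest expected pair count.

The denominator of (1) depends only on the sites. Therefore $\mathcal V$ determines (1) for the uniform, Epanechnikov and quartic kernels, and for boundary kernels built from them. It does so simultaneously for all lags and bandwidths whose windows are unions of classes. Any data-driven choice among these, followed by any fitting method, is a function of $\mathcal V$.

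For bounded $m$, we have $\varepsilon_n\to0$ as soon as the expected pair counts diverge. For $d\le2$, we also have $\varepsilon_n\to0$ with classes of width $h\asymp n^{-1/5}$ and $\lambda^d\asymp nh$, which are the orders used in García-Soidán et al. (2004).

Constants $c,C>0$ may depend on $d,p,L$ and the constants in (S3) or (2). They do not depend on $n$, $\lambda$ or $W$.

## 3. Main results

The basic inequality bounds the effect on $\mathcal V$ of adding to $Z$ an independent Gaussian field with spectral density $g$. Isotropy is not required.

**Theorem 3.1.** *Assume* (S1) *and* (S3)–(S5), *with $\nu>1$. Let $g\ge0$ be even, with $\int\langle\omega\rangle^2g<\infty$, and put*

$$
\Theta=N^{1/2}\!\int|\omega|^{2-d/2}g(\omega)\,d\omega,\qquad b=\int|\omega|^2g(\omega)\,d\omega,\qquad \Gamma=\eta^2\sup_\omega|\omega|^{2-d/2}g(\omega).
$$

*Then*

$$
d_{\mathcal V}(f,f+g)\le C\big\{\varepsilon_n+\Theta+(mb)^{1/2}+\Gamma^{1/2}\big\}. \tag{4}
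$$

*Under* (S2), *$\Gamma$ may be replaced by $\Gamma'=\eta^2\int\langle\omega\rangle^{4-2\nu-2d}g(\omega)\,d\omega$.*

The term $\Theta$ determines the thresholds below. The ratio $g/f$ may be arbitrarily large, so the complete data may separate the two models while the right-hand side of (4) is small.

Define the *resolution frequency*

$$
\kappa_*=N^{1/(4\nu-4+d)}.
$$

**Theorem 3.2.** *Assume* (S1) *and* (S2), *and let $\nu>1$.*

(a) *Assume* (S4) *and* (S5). *If $f$ and $f'$ satisfy* (S3) *with the same constants and agree for $|\omega|\le\kappa$, where $\kappa\ge1$, then*

$$
d_{\mathcal V}(f,f')\le C\big\{\varepsilon_n+(\kappa_*/\kappa)^{2\nu-2+d/2}+m^{1/2}\kappa^{1-\nu}\big\}.
$$

(b) *Let $\kappa\to\infty$ with $\kappa=o(\kappa_*)$. Let $f$ be given by* (2), *and let $f'$ be obtained by doubling $f$ on $|\omega|>\kappa$. A test based on a fixed number of distance classes distinguishes $f$ from $f'$ with error probabilities tending to zero.*

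In particular, suppose that $m$ is bounded, $\varepsilon_n\to0$ and $\kappa/\kappa_*\to\infty$. The Matérn spectrum can then be continued beyond $\kappa$ with any larger smoothness exponent, and no test based on $\mathcal V$ will detect the change.

### 3.1. Parametric fitting

If $\nu$ and $\alpha$ are known, the maximum likelihood estimator of $\theta$ from the complete data is distributed as $\theta\chi^2_n/n$. Its error has order $n^{-1/2}$ for every $\nu$. For the variogram data and $\nu>1$, the optimal rate is instead

$$
r_n=n^{-1/2}\,\eta^{(\nu-1)/(2\nu-2+d)}.
$$

**Theorem 3.3.** *Assume* (S1), (S2) *and the model* (2).

(a) *Let $\nu>1$, and assume* (S4), (S5) *and $\varepsilon_n\to0$. There is $c>0$ such that every estimator $\hat\theta$ based on $\mathcal V$ satisfies*

$$
\liminf_{n\to\infty}\ \sup_{\theta'}P_{\theta'}\big(|\hat\theta-\theta'|\ge c\,r_n\big)\ge\tfrac13 ,
$$

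*even if $\nu$ and $\alpha$ are known. The supremum is over any fixed neighborhood of $\theta$. The same bound holds for estimators of the smoothness, with the supremum over a neighborhood of $(\theta,\nu)$.*

(b) *Let $\nu\ne1$, $\alpha$ and $p$ be known. There is an estimator of $\theta$, based on a fixed number of distance classes, whose root mean squared error is $O(r_n)$ if $\nu>1$ and $O(n^{-1/2})$ if $\nu<1$, locally uniformly in $\theta$.*

**Remark 3.4.** The classes used in Theorems 3.2(b) and 3.3(b) satisfy $\varepsilon_n\to0$, so the upper and lower bounds concern the same family of procedures. In the plane, with $\lambda=n^{o(1)}$, the optimal rate for $\theta$ is $n^{-1/(2\nu)+o(1)}$ when $\nu>1$. For $\nu=5/2$ the exponent is $1/5$ instead of $1/2$.

### 3.2. Estimation near the endpoint

A nugget effect is a jump of the semivariogram at the origin. For differentiable fields, the following limit applies to every boundary correction, and it does not improve with the smoothness.

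**Theorem 3.5.** *Assume* (S1) *and* (S3), *with $\nu>1$. Compare exact observations of $Z$ with observations carrying independent $N(0,\tau_n^2)$ errors.*

(a) *Under* (S4) *and* (S5), *if $\varepsilon_n\to0$ and $m\tau_n^2N^{2/d}\to0$, the total variation distance between the two laws of $\mathcal V$ tends to zero.*

(b) *If $\tau_n^2N^{2/d}\to\infty$, one distance class suffices to distinguish the two models with error probabilities tending to zero.*

### 3.3. Kriging

Let $s_0$ be the center of $\lambda Q$. For weights $a=(a_1,\dots,a_n)$ with $\sum a_i=1$, the mean squared prediction error given the sites is

$$
V_f(a)=\int\Big|e^{i\omega\cdot s_0}-\sum_ia_ie^{i\omega\cdot s_i}\Big|^2f(\omega)\,d\omega .
$$

Its minimum $V_f^*$ is the ordinary kriging variance. We assess estimated weights $\hat a$ by the plug-in error $V_f(\hat a)$, in which the weights are held fixed; compare Stein (1999) and Putter and Young (2001). The weights are *asymptotically efficient* under $f$ if $V_f(\hat a)/V_f^*\to1$ in probability.

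Suppose that $Z+\xi$ is observed, where $\xi$ is an independent small-scale component. One may also wish to filter out $\xi$. The corresponding error, again given the sites, is

$$
V^\circ(a)=E\Big(Z(s_0)-\sum_ia_i(Z+\xi)(s_i)\Big)^2 .
$$

The spacing between sites has order $\eta^{-1/d}$. The frequency $\kappa_*$ is smaller than $\eta^{1/d}$ by a power of $\eta$ exactly when

$$
\lambda^d=O(\eta^\beta)\quad\text{for some }\ \beta<(4\nu-4-d)/d . \tag{5}
$$

**Theorem 3.6.** *Let $f$ be given by* (2), *with $\nu>1+d/4$. Assume* (S1), (S4), (S5), (5) *and $\varepsilon_n\to0$. There are $\delta>0$ and isotropic Gaussian fields $\xi_n$, with spectral densities $g_n$ satisfying $\int\langle\omega\rangle^2g_n\to0$, for which the following hold.*

(a) *$d_{\mathcal V}(f,f+g_n)\to0$. However, one linear contrast of a bounded number of observations distinguishes $f$ from $f+g_n$ with error probabilities tending to zero.*

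(b) *$V^*_{f+g_n}\ge\eta^\delta V_f^*$ with probability tending to one.*

(c) *Let $\hat a$ be any function of $\mathcal V$ such that $V_f(\hat a)/V_f^*$ is bounded in probability under $f$. For every $\epsilon>0$ there is $c>0$ such that, under $f+g_n$ and for large $n$, with probability at least $1-\epsilon$,*

$$
V_{f+g_n}(\hat a)\ge(1+c)\,V^*_{f+g_n}\qquad\text{and}\qquad V^\circ(\hat a)\ge c\,\eta^{\delta}\min_aV^\circ(a).
$$

By (a) and (b), a kriging variance computed from $\mathcal V$ is wrong by a power of $\eta$, with probability bounded away from zero, under one of the two models. The complete data allow efficient kriging under both, by applying the test in (a) first.

The perturbation in Theorem 3.6 depends on $n$. The failure also occurs for a fixed field.

**Corollary 3.7.** *Under the hypotheses of Theorem 3.6, for every sequence of weights based on $\mathcal V$ there is a fixed isotropic, mean-square differentiable Gaussian field under which the weights are not asymptotically efficient.*

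**Remark 3.8.** We do not prove that efficient kriging from $\mathcal V$ is possible when (5) fails. The results do not cover lattice designs, lags that grow with the region, or robust estimators that are not quadratic in the data. The borderline $\nu=1$ is not treated.

## 4. Proofs

Write $\hat\zeta(\omega)=\int e^{-i\omega\cdot x}\zeta(x)\,dx$. For $\zeta\in C_c^\infty$ and complex $\beta_i$, Fourier inversion and the Cauchy–Schwarz inequality give

$$
\Big|\sum_i\beta_i\zeta(x_i)\Big|^2\le\|\zeta\|_f^2\int\Big|\sum_i\beta_ie^{i\omega\cdot x_i}\Big|^2f(\omega)\,d\omega,\qquad\|\zeta\|_f^2=(2\pi)^{-2d}\int\frac{|\hat\zeta|^2}{f}. \tag{6}
$$

For a symmetric kernel $k$, with $\bar k(x)=Ek(x,s_1)$, we have

$$
\operatorname{Var}\sum_{i<j}k(s_i,s_j)\le n^3E\bar k(s_1)^2+n^2Ek(s_1,s_2)^2. \tag{7}
$$

We also use Peetre's inequality $\langle\omega\rangle\le\langle\omega'\rangle\langle\omega\pm\omega'\rangle$.

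### 4.1. Proof of Theorem 3.1

We begin with a lemma on vectors of Gaussian quadratic forms. Integration by parts is a familiar way to bound total variation; see Nourdin and Poly (2013). Here we need constants that are independent of the dimension and of the linear terms.

**Lemma 4.1.** *Let $X_1,\dots,X_\ell$ be independent standard normal variables. Let $M_a,c_a,e_a\in\mathbb R^m$, let $P$ be a polynomial with values in $\mathbb R^m$, and put*

$$
F_t=\sum_{a=1}^\ell\big\{X_a^2M_a+2X_a(c_a+te_a)\big\}+P(t).
$$

*Suppose that the eigenvalues of $\sum_aM_aM_a^{\mathrm T}$ lie in $[1/2,3/2]$, and let $D=\sum_a|M_a|^4$. Then, with an absolute constant $C$ and $\dot F_t=\partial F_t/\partial t$,*

$$
d_{TV}(F_0,F_1)\le C(mD)^{1/2}+C\int_0^1\big(E|\dot F_t|^2\big)^{1/2}dt .
$$

*Proof.* We may assume $D\le1$. Let $J$ be the $m\times\ell$ Jacobian of $F_t$ with respect to $X$. Its columns are $2(X_aM_a+c_a+te_a)$. Put $\sigma=\min_{|y|=1}|J^{\mathrm T}y|$.

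Fix $t$. Let $B$ be the matrix with rows $X_aM_a^{\mathrm T}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^\ell$ onto the space of vectors $((c_a+te_a)\cdot y)_{a\le\ell}$, $y\in\mathbb R^m$. It is nonrandom and has rank at most $m$. For $|y|=1$,

$$
|J^{\mathrm T}y|^2\ge4|(I-\Pi)By|^2\ge4\big(y^{\mathrm T}B^{\mathrm T}By-\|\Pi B\|_F^2\big),
$$

where $\|\cdot\|_F$ is the Frobenius norm. Moreover,

$$
E\Big\|B^{\mathrm T}B-\sum_aM_aM_a^{\mathrm T}\Big\|_F^2=2D,\qquad E\|\Pi B\|_F^2=\sum_a\Pi_{aa}|M_a|^2\le(mD)^{1/2}.
$$

Markov's inequality gives $P(\sigma<1)\le C(mD)^{1/2}$.

Let $\chi=\min\{1,(2\sigma-1)_+\}$ and $e^2=\sum_a|e_a|^2$. Since $\dot F_t=2\sum_aX_ae_a+P'(t)$, we have $4e^2\le E|\dot F_t|^2$. In operator norm, $J$ is $\sqrt6$-Lipschitz in $X$ and $2e$-Lipschitz in $t$. Therefore $|\nabla\chi|\le C$ and $|\dot\chi|\le Ce$ almost everywhere.

On $\{\sigma\ge1/2\}$, define

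$$
y=(JJ^{\mathrm T})^{-1}\dot F_t,\qquad v=J^{\mathrm T}y,\qquad J^+=J^{\mathrm T}(JJ^{\mathrm T})^{-1}.
$$

Then $Jv=\dot F_t$, $\|J^+\|\le2$ and $|y|+|v|\le C|\dot F_t|$. Differentiating $v=J^{\mathrm T}y$ and $Jv=\dot F_t$ gives

$$
\frac{\partial v}{\partial X_a}=2(M_a\cdot y)(I-J^+J)\mathbf 1_a+2J^+(e_a-v_aM_a),
$$

where $\mathbf 1_a$ is the $a$th coordinate vector. The matrix $I-J^+J$ is an orthogonal projection. Also $\sum_a(M_a\cdot y)^2\le\frac32|y|^2$ and $|M_a|^2\le\frac32$. Hence the locally Lipschitz vector field $\chi v$, extended by zero, satisfies

$$
|\chi v|^2+\|\nabla(\chi v)\|_F^2\le C\big(|\dot F_t|^2+e^2\big).
$$

Its Gaussian divergence $S=X\cdot\chi v-\operatorname{div}(\chi v)$ obeys $ES^2\le E|\chi v|^2+E\|\nabla(\chi v)\|_F^2$; see Nualart (2006, Section 1.3). Thus $ES^2\le CE|\dot F_t|^2$.

Let $\Phi\in C_c^\infty(\mathbb R^m)$ with $|\Phi|\le1$. Since $\nabla\Phi(F_t)\cdot\dot F_t=v\cdot\nabla_X\{\Phi(F_t)\}$, integration by parts gives

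$$
\frac d{dt}E[\chi\,\Phi(F_t)]=E[(\dot\chi+S)\,\Phi(F_t)]
$$

for almost every $t$. The right-hand side is at most $C(E|\dot F_t|^2)^{1/2}$ in absolute value. Integrate over $t$, and remove $\chi$ at $t=0$ and $t=1$ at a cost of $P(\sigma<1)$ each. ∎

In proving the theorem we may assume that $mb\le1$ and that $\varepsilon_n$ is below a small constant, since otherwise (4) is trivial. In particular, $\lambda$ and $\eta$ are large.

#### 4.1.1. Independent local components

Choose disjoint cubes of side $10(L+1)$ in $\lambda Q$, their number being of order $\lambda^d$, and denote their centers by $x_a$. Fix a real nonzero $\phi\in C_c^\infty$ supported in the unit ball, and put $\phi_a=\phi(\cdot-x_a)$.

By (S3), $\|\cdot\|_f$ is bounded by a multiple of a Sobolev norm of integer order. The supports of the $\phi_a$ are disjoint. After multiplying $\phi$ by a small constant, we therefore have $\|\sum t_a\phi_a\|_f^2\le\sum t_a^2$ for all real $t_a$. By (6), the covariance of $Z$ minus $\sum_a\phi_a(x)\phi_a(y)$ is nonnegative definite. We may thus write

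$$
Z=\sum_aX_a\phi_a+Z_0,
$$

where the $X_a$ are standard normal, and the $X_a$, the field $Z_0$ and the sites are independent.

The supports of different $\phi_a$ are more than $L$ apart, so

$$
T_w(\phi_a,\phi_{a'})=0\qquad(a\ne a'). \tag{8}
$$

The variable $M_a(w)=T_w(\phi_a,\phi_a)$ depends only on the sites in the $a$th cube.

Let $n_a$ be the number of these sites, with common mean $\bar n\asymp\eta$. Call a cube *good* if $\bar n/2\le n_a\le2\bar n$. By the inequalities of Chebyshev and Markov, at least half of the cubes are good, except with probability $C/\eta$.

#### 4.1.2. Order of $M_a(w)$

Condition on counts for which at least half of the cubes are good, and let $a$ range over the good cubes. The $M_a(w)$ are independent $U$-statistics of uniform samples. After translation, their common kernel is

$$
k(x,y)=w(x-y)(\phi(x)-\phi(y))^2 .
$$

Write its Hoeffding decomposition as $k=k_0+k_1(x)+k_1(y)+k_2(x,y)$. With $L^2$ norms for the uniform law on the cube,

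$$
EM_a(w)^2\asymp H(w):=\eta^4k_0^2+\eta^3\|k_1\|^2+\eta^2\|k_2\|^2 .
$$

For $0<|u|\le L$ we have $\int(\phi(x+u)-\phi(x))^4dx\asymp|u|^4$. This follows from Taylor's formula near zero and from continuity and positivity elsewhere. Hence $\|k\|^2\asymp I(w)$.

The kernel vanishes unless both arguments lie in the central ball of radius $L+1$, which has probability at most $1/5$. The Cauchy–Schwarz inequality gives $k_0^2+\|k_1\|^2\le\|k\|^2/5$. Since $\|k\|^2=k_0^2+2\|k_1\|^2+\|k_2\|^2$, it follows that $\|k_2\|^2\ge\frac35\|k\|^2$. Consequently,

$$
H(w)\ge c\,\eta^2I(w). \tag{9}
$$

We next bound the fourth moment. From $|k(x,y)|\le C|w(x-y)||x-y|^2$ and (S5),

$$
\|k_1\|_\infty^2+\sup_xEk_2(x,\cdot)^2\le CI(w),\qquad Ek_2^4\le C(N/N_W)I(w)^2 .
$$

The linear part of $M_a(w)$ has fourth moment at most

$$
C\eta^4\big(\eta^2\|k_1\|^4+\eta I(w)\|k_1\|^2\big)\le CH(w)^2 .
$$

In the fourth moment of the degenerate part, a term vanishes unless every index occurs at least twice. The surviving patterns are one pair taken four times, two pairs taken twice each, a triangle with one side doubled, and a four-cycle. The first pattern contributes at most $C\eta^2Ek_2^4$. There are $O(\eta^4)$ other terms, and each is at most $CI(w)^2$ by the Cauchy–Schwarz inequality. Using (9) and $N=\lambda^d\eta^2$, we obtain

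$$
EM_a(w)^4\le C(1+\lambda^d/N_W)\,H(w)^2 . \tag{10}
$$

Give $W$ the Euclidean norm

$$
\|w\|_*^2=\sum_aEM_a(w)^2\asymp\lambda^dH(w)\ge cNI(w). \tag{11}
$$

Choose an orthonormal basis, and let $M_a\in\mathbb R^m$ list the values of $M_a(w)$ on that basis. Then $\sum_aEM_aM_a^{\mathrm T}$ is the identity. By independence, (10) and (11),

$$
E\Big\|\sum_aM_aM_a^{\mathrm T}-I\Big\|_F^2\le E\sum_a|M_a|^4\le Cm^2(\lambda^{-d}+N_W^{-1})\le C\varepsilon_n^2/m .
$$

So the eigenvalue condition of Lemma 4.1 fails with probability at most $C\varepsilon_n^2$, and $E(mD)^{1/2}\le C\varepsilon_n$.

Let $\xi$ be an independent centered Gaussian field with spectral density $g$. Let $F_t$ list the values of $T_w(Z+t\xi,Z+t\xi)$ on the chosen basis. Given the sites, $F_0$ and $F_1$ are equivalent to the variogram data under $f$ and $f+g$.

Condition on everything except the $X_a$ of the good cubes. By (8), $F_t$ has the form required in Lemma 4.1. Its derivative lists the values of $2T_w(Z,\xi)+2tT_w(\xi,\xi)$. Apply the lemma, use (11), and average over the conditioning variables, including the counts. This gives

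$$
d_{\mathcal V}(f,f+g)\le C\varepsilon_n+C\{\mathcal E(Z)+\mathcal E(\xi)\}^{1/2},\qquad\mathcal E(Y)=E\sup_{0\neq w\in W}\frac{T_w(Y,\xi)^2}{NI(w)} . \tag{12}
$$

#### 4.1.3. Order of $\mathcal E(Y)$

Let $w_1,\dots,w_m$ be orthonormal for the quadratic form $NI(w)$, so that $\mathcal E(Y)=\sum_kET_{w_k}(Y,\xi)^2$. For any function $G$, Bessel's inequality gives

$$
\sum_k\Big(\int w_kG\Big)^2\le N^{-1}\int_{|u|\le L}G(u)^2|u|^{-4}du .
$$

Write $\Delta_uY(x)=Y(x+u)-Y(x)$, $q_u(x)=p_\lambda(x)p_\lambda(x+u)$ and

$$
G_Y(u)=\int q_u(x)\,\Delta_uY(x)\,\Delta_u\xi(x)\,dx .
$$

For $Y=Z$ or $Y=\xi$, with semivariogram $\gamma_Y$, we have $E(\Delta_uY\Delta_u\xi)^2\le12\gamma_Y(u)\gamma_g(u)$. Apply (7) conditionally on the fields. Use Bessel's inequality for the conditional means and, at each $x$, for the functions $\bar k(x)$. The result is

$$
\mathcal E(Y)\le\frac{n^4}N\int_{|u|\le L}\frac{EG_Y(u)^2}{|u|^4}du+C\eta\int_{|u|\le L}\frac{\gamma_Y\gamma_g}{|u|^4}du+Cm\sup_u\frac{\gamma_Y\gamma_g}{|u|^4}. \tag{13}
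$$

Since $d\le3$,

$$
\int_{\mathbb R^d}\min(1,t^4|u|^4)\,|u|^{-4}du=Ct^{4-d}. \tag{14}
$$

Minkowski's inequality then gives $\int\gamma_g^2|u|^{-4}\le C\Theta^2/N$. We also have

$$
\gamma_g(u)\le b|u|^2,\qquad\gamma_g(u)\le2N^{-1/2}\Theta\,|u|^{2-d/2},\qquad\gamma_f(u)\le C|u|^2,
$$

where the last bound uses $\nu>1$.

For $Y=\xi$, Minkowski's inequality gives $EG_\xi^2\le C\lambda^{-2d}\gamma_g^2$. Hence $\mathcal E(\xi)\le C(\Theta^2+mb^2)$.

For $Y=Z$, the last two terms of (13) are at most $C\lambda^{-d/2}\Theta$ and $Cmb$. For the first term, independence of $Z$ and $\xi$ gives

$$
EG_Z(u)^2=\iint|\hat q_u(\omega+\omega')|^2\,|e^{i\omega\cdot u}-1|^2|e^{i\omega'\cdot u}-1|^2f(\omega)g(\omega')\,d\omega\,d\omega' .
$$

Now $\int|\hat q_u|^2\le C\lambda^{-3d}$ and $|e^{i\omega'\cdot u}-1|^2g(\omega')\le4|u|^{2-d/2}\Gamma/\eta^2$. Thus $EG_Z(u)^2\le C\lambda^{-3d}|u|^{4-d/2}\Gamma/\eta^2$. Since $n^4N^{-1}\lambda^{-3d}=\eta^2$, the first term of (13) is at most $C\Gamma$.

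Under (S2), $\int|\hat q_u(z)|^2\langle z\rangle^{j}dz\le C_j\lambda^{-3d}$ for every $j$, uniformly in $u$. Peetre's inequality then gives

$$
EG_Z(u)^2\le C\lambda^{-3d}\int\min(1,|u|^4\langle\omega'\rangle^4)\,\langle\omega'\rangle^{-2\nu-d}g(\omega')\,d\omega' .
$$

By (14), the first term of (13) is at most $C\Gamma'$.

Insert these bounds in (12). Since $mb^2\le mb$ and $\lambda^{-d/2}\Theta\le\varepsilon_n^2+\Theta^2$, we obtain (4). ∎

### 4.2. Proof of Theorem 3.2

For (a), compare both $f$ and $f'$ with $\min(f,f')$, which satisfies (S3). Each difference $g$ is at most $C_0|\omega|^{-2\nu-d}1_{\{|\omega|>\kappa\}}$. Hence

$$
\Theta^2+\Gamma'\le CN\kappa^{4-4\nu-d},\qquad b\le C\kappa^{2-2\nu},
$$

and Theorem 3.1 applies.

For (b) we construct a statistic that will also serve in Theorem 3.3. We therefore allow any $\nu>0$ with $\nu\ne1$. Put $\mu=\min(\nu,1)$ and $j=\lceil2\nu\rceil+2$.

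Consider the integrable radial functions on the unit ball that are orthogonal to all polynomials of degree less than $3j$. They form a closed subspace of finite codimension in radial $L^1$. On this subspace $|\hat w(\omega)|\le C\|w\|_1\min(1,|\omega|^j)$, so the functionals

$$
\Lambda_0(w)=\int\hat w(\omega)|\omega|^{-2\nu-d}d\omega,\qquad\Lambda_1(w)=\int_{|\omega|>1}\hat w(\omega)|\omega|^{-2\nu-d}d\omega
$$

are continuous. Both are positive at $v*v$, where $v$ is a high power of the Laplacian applied to a smooth radial bump supported in the ball of radius $1/2$.

Radial step functions with rational break points form a dense linear subspace of radial $L^1$. Such a subspace meets every closed subspace of finite codimension in a dense subset. We can therefore fix a step function $w_0$ in our subspace with $\Lambda_0(w_0)>0$ and $\Lambda_1(w_0)>0$.

For $\kappa\ge1$, put $w=w_0(\kappa\,\cdot)$ and

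$$
\hat B_\kappa=\frac{\kappa^{2\nu+d}\,T_w}{n(n-1)\int p_\lambda^2},\qquad B_\kappa(f)=\kappa^{2\nu+d}\int w\gamma_f=-\kappa^{2\nu}\int\hat w_0(\omega/\kappa)f(\omega)\,d\omega .
$$

The statistic $\hat B_\kappa$ uses a fixed number of equal distance classes in $[0,1/\kappa]$. For their span we may take $N_W\asymp N\kappa^{-d}$.

**Lemma 4.2.** *Under* (S1)–(S3),

$$
E\big(\hat B_\kappa-B_\kappa(f)\big)^2\le C(\lambda\kappa)^{-d}(1+x)^2,\qquad x=\kappa^{2\nu-2\mu+d}/\eta .
$$

*Proof.* All expansions below are for $|u|\le1/\kappa$, and the polynomials $P_1,\dots,P_4$ have degree less than $j$.

*Bias.* Put $\pi(u)=\int q_u$, so that $E\hat B_\kappa=\kappa^{2\nu+d}\int w\gamma_f\,\pi/\pi(0)$. Expanding the cosine for $|\omega|\le\kappa$ gives $\gamma_f=P_1+O(\kappa^{-2\nu})$, with $P_1$ bounded. The function $\pi$ is even and smooth on the scale $\lambda$. Thus $\pi/\pi(0)-1$ is $O((\lambda\kappa)^{-2})$ and equals $P_2+O((\lambda\kappa)^{-j})$. Since $\int wP_1P_2=0$, the bias is $O((\lambda\kappa)^{-2})$. This suffices because $d\le3$.

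*Variance given the field.* Let $k(y,y')=w(y-y')(Z(y)-Z(y'))^2$. Since $\gamma_f(u)\le C|u|^{2\mu}$,

$$
Ek^2\le C\lambda^{-d}\kappa^{-d-4\mu}.
$$

Fix $y$. In the spectral representation of $\Delta_uZ(y)$, expand $e^{i\omega\cdot u}-1$ for $|\omega|\le\kappa$. This gives $\Delta_uZ(y)=P_3(u)+R(u)$, where both terms are Gaussian and

$$
ER(u)^2\le C\int\min(1,|\omega|/\kappa)^{2j}f\le C\kappa^{-2\nu},\qquad EP_3(u)^2\le C\kappa^{-2\mu}.
$$

Also $p_\lambda(y+u)=P_4(u)+O(\lambda^{-d}\kappa^{-j})$ and $\int wP_3^2P_4=0$. By Minkowski's inequality,

$$
E\bar k(y)^2\le C\lambda^{-2d}\kappa^{-2d-2\nu-2\mu}.
$$

Now (7) gives $E\operatorname{Var}(\hat B_\kappa\mid Z)\le C(\lambda\kappa)^{-d}(x+x^2)$.

*Variance of the conditional mean.* We have

$$
E(k\mid Z)=2\int Z^2p_\lambda\,(w*p_\lambda)-2(2\pi)^{-d}\int\hat w\,|\widehat{p_\lambda Z}|^2 .
$$

The vanishing moments of $w$ give $|w*p_\lambda|\le C(\lambda\kappa)^{-d-j}$. The first term therefore contributes $O((\lambda\kappa)^{-2})$ to the standard deviation of $\hat B_\kappa$.

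The covariance of $\widehat{p_\lambda Z}$ is

$$
\mathcal K(\omega,\omega')=\int\hat p(\lambda(\omega-z))\,\overline{\hat p(\lambda(\omega'-z))}\,f(z)\,dz .
$$

The rapid decay of $\hat p$ and Peetre's inequality give

$$
|\mathcal K(\omega,\omega')|^2\le C\lambda^{-2d}(1+\lambda|\omega-\omega'|)^{-2d}\langle\omega\rangle^{-2\nu-d}\langle\omega'\rangle^{-2\nu-d}.
$$

By the Gaussian fourth-moment formula, the variance of the second term is at most

$$
C\iint|\hat w(\omega)\hat w(\omega')|\,|\mathcal K(\omega,\omega')|^2\le C\lambda^{-3d}\int\hat w^2\langle\omega\rangle^{-4\nu-2d}\le C\lambda^{-3d}\kappa^{-4\nu-3d}.
$$

The last step uses $|\hat w|\le C\kappa^{-d}\min(1,|\omega|/\kappa)^j$ and $2j>4\nu+d$. After normalization, this term is $O((\lambda\kappa)^{-d})$. ∎

In the setting of (b), the bound in Lemma 4.2 is $O((\lambda\kappa)^{-d}+\kappa^{4\nu-4+d}/N)$, which tends to zero. On the other hand, $B_\kappa(f')-B_\kappa(f)\to-\theta\Lambda_1(w_0)\ne0$. Comparing $\hat B_\kappa$ with the midpoint of these two values gives the test. ∎

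### 4.3. Proof of Theorem 3.3

For (b), take $\kappa=\eta^{1/(2\nu-2\mu+d)}$, so that $x=1$ in Lemma 4.2. The ratio $B_\kappa(f)/\theta$ is known, and it tends to $-\Lambda_0(w_0)\neq0$ by dominated convergence. Dividing $\hat B_\kappa$ by this ratio gives an estimator with root mean squared error $O((\lambda\kappa)^{-d/2})$. This is $O(r_n)$ if $\nu>1$ and $O(n^{-1/2})$ if $\nu<1$.

For (a), the high frequencies are handled by Theorem 3.1. For the low frequencies we use a quantitative form of the equivalence criterion of Skorokhod and Yadrenko (1973).

**Lemma 4.3.** *Assume* (S1). *Let $f$ be given by* (2), *and let $\psi$ be even with $|\psi|\le1/2$. The total variation distance between the laws of the complete data under $f$ and $f(1+\psi)$ is at most $C(\lambda^d\int\psi^2)^{1/2}$.*

*Proof.* Condition on the sites, and let $\Sigma,\Sigma'$ be the two covariance matrices. The matrix $\Psi=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ represents the compression of multiplication by $\psi$ to the span of the $e^{i\omega\cdot s_i}$ in $L^2(f)$, in an orthonormal basis $(\varphi_k)$. Its eigenvalues lie in $[-1/2,1/2]$, and

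$$
\|\Psi\|_F^2\le\int\psi^2f\sum_k|\varphi_k|^2 .
$$

The sum $\sum_k|\varphi_k(\omega)|^2$ is the squared norm of evaluation at $\omega$ on that span. Choose $\zeta\in C_c^\infty$ equal to one on the support of $p$. Apply (6) to $x\mapsto\zeta(x/\lambda)e^{i\omega\cdot x}$ and use Peetre's inequality. This bounds the sum by $C\lambda^d/f(\omega)$. The Kullback–Leibler divergence is at most $C\|\Psi\|_F^2$, and Pinsker's inequality completes the proof. ∎

Take $\kappa=\eta^{1/(2\nu-2+d)}$, so that $r_n=(\lambda\kappa)^{-d/2}$. Let $t=c_1r_n$, with $c_1\le1$. For the estimation of $\theta$ and of $\nu$, use respectively

$$
f'=(1+t)f\qquad\text{and}\qquad f'=\Big(\frac{\alpha^2+|\omega|^2}{\kappa^2}\Big)^{-t}f .
$$

The second density is Matérn with parameters $(\theta\kappa^{2t},\nu+t)$. These tend to $(\theta,\nu)$, because $t\log\kappa\to0$. In both cases, for large $n$,

$$
|f'/f-1|\le Ct\,\big(1+\big|\log(|\omega|/\kappa)\big|\big),
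$$

and $|f'/f-1|\le1/2$ on $|\omega|\le\kappa$.

Let $f^*$ equal $f'$ on $|\omega|\le\kappa$ and $f$ elsewhere. Lemma 4.3 gives $d_{\mathcal V}(f,f^*)\le Ct(\lambda\kappa)^{d/2}=Cc_1$.

The densities $f^*$ and $f'$ satisfy (S3) uniformly, with $A=2\nu+d+2$, and one of them dominates the other. For their difference,

$$
\Theta\le CtN^{1/2}\kappa^{2-2\nu-d/2}=Cc_1,\qquad mb\le Cmt\le C\varepsilon_n,\qquad\Gamma'\le Ct\eta^2\kappa^{4-4\nu-2d}=Ct .
$$

Theorem 3.1 and the triangle inequality give $\limsup d_{\mathcal V}(f,f')\le Cc_1$. This is at most $1/3$ for small $c_1$, so the two error probabilities of any test have sum at least $2/3-o(1)$. The two values of the parameter of interest differ by a constant multiple of $r_n$, which proves (a). ∎

### 4.4. Proof of Theorem 3.5

Fix a smooth isotropic correlation function supported in the unit ball, for instance the normalized self-convolution of a radial bump. Its spectral density $g_0$ decreases rapidly. The field with spectral density

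$$
g(\omega)=\tau^2\rho^dg_0(\rho\omega) \tag{15}
$$

has variance $\tau^2$ and range at most $\rho$. For this field,

$$
\Theta\asymp N^{1/2}\tau^2\rho^{d/2-2},\qquad b\asymp\tau^2\rho^{-2},\qquad\Gamma\le C\eta\rho^d\,\Theta . \tag{16}
$$

For (a), take $\tau=\tau_n$ and $\rho=tN^{-1/d}$, where $t\to0$ so slowly that $m\tau_n^2N^{2/d}t^{-2}\to0$. By (16), the right-hand side of (4) tends to zero. Except with probability $Ct^d$, no two sites are within distance $\rho$. The added field then takes independent $N(0,\tau_n^2)$ values at the sites.

For (b), use the class $[0,tN^{-1/d}]$, where $t\to\infty$ so slowly that $t^2N^{-2/d}=o(\min(1,\tau_n^2))$. The number of pairs in this class has mean of order $t^d$ and, by (7), variance $O(t^d+t^{2d}/n)$. The class is therefore nonempty with probability tending to one.

Given the sites, Matheron's estimate $\hat\gamma$ for this class is a nonnegative Gaussian quadratic form. Without errors its mean is $o(\tau_n^2)$, and with errors its mean is at least $\tau_n^2$. Such a form satisfies $Ee^{-s\hat\gamma}\le(1+2sE\hat\gamma)^{-1/2}$ for $s>0$, and hence $P(\hat\gamma\le\epsilon E\hat\gamma)\le C\epsilon^{1/2}$. The threshold $\epsilon\tau_n^2$, with $\epsilon\to0$ slowly, gives the test. ∎

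### 4.5. Proof of Theorem 3.6

Put $\ell=\eta^{-1/d}$ and $R=\eta^{\delta/d}$, where $0<\delta\le1/2$ is small. Let $g_n$ be given by (15), with

$$
\rho=\ell R^{-2},\qquad\tau^2=\ell^{2\nu}R^{2\nu+d}.
$$

By (16) and (5), for small $\delta$,

$$
\Theta\asymp\lambda^{d/2}\eta^{-(4\nu-4-d)/(2d)}R^{2\nu+4}\to0 .
$$

Also $\Gamma\le C\Theta$ and $b\asymp\Theta R^dn^{-1/2}$. Since $m\le\lambda^{d/2}$ eventually, we have $mb\le C\Theta$. Thus $\int\langle\omega\rangle^2g_n\le Cb\to0$, and Theorem 3.1 gives $d_{\mathcal V}(f,f+g_n)\to0$.

Let $Q_r$ be the cube of side $r$ centered at $s_0$. Let $E_n$ be the event that neither $s_0$ nor any site in $Q_{R\ell}$ has another site within distance $\rho$. Its complement has probability at most $CR^d\eta\rho^d=CR^{-d}$. On $E_n$,

$$
V_{f+g_n}(a)=\tau^2+V^\circ(a),\qquad V^\circ(a)\ge V_f(a)+\tau^2\sum_{s_i\in Q_{R\ell}}a_i^2, \tag{17}
$$

with equality in the second relation if $a$ is supported on $Q_{R\ell}$.

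#### 4.5.1. Order of the optimal errors

We use the standard construction of local polynomial weights; see Wendland (2005, Chapter 3). Fix an integer $j>\nu$. Divide $Q_r$ into $q^d$ equal cells and select one point in each.

If $q=q(j,d)$ is large, the supremum on $Q_r$ of any polynomial of degree less than $j$ is at most twice its maximum modulus on the selected points. This holds because its gradient is at most $C/r$ times its supremum. By the Hahn–Banach theorem, there are weights on the selected points, with $\sum|a_i|\le2$, that reproduce these polynomials at $s_0$. In particular, they sum to one. Taylor's formula gives

$$
V_f(a)\le C\int\min(1,r|\omega|)^{2j}f(\omega)\,d\omega\le Cr^{2\nu}. \tag{18}
$$

For fixed $t$, every cell of $Q_{t\ell}$ contains a site with probability at least $1-Ce^{-ct^d}$. Hence

$$
V_f^*=O_P(\ell^{2\nu}). \tag{19}
$$

On $E_n$ we have $V_{f+g_n}^*\ge\tau^2=\ell^{2\nu}R^{2\nu}\eta^\delta$, and (b) follows.

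With probability tending to one, every cell of $Q_{R\ell}$ contains at least $cR^d$ sites. Average the weights of $\lfloor cR^d\rfloor$ disjoint selections. The average satisfies (18) with $r=R\ell$, by convexity, and it has $\sum a_i^2\le CR^{-d}$. Since $(R\ell)^{2\nu}=\tau^2R^{-d}$, (17) gives

$$
\min_aV^\circ(a)\le C\tau^2R^{-d},\qquad V_{f+g_n}^*\le\tau^2(1+CR^{-d}) \tag{20}
$$

with probability tending to one.

Now take the difference of the predictors from two disjoint selections in $Q_{R\ell}$. It involves $2q^d$ observations. Given the sites, its variance under $f$ is at most $C\tau^2R^{-d}$. Under $f+g_n$, on $E_n$, its variance is at least $\tau^2q^{-d}$. Comparing its modulus with $\tau R^{-d/4}$ gives the test in (a).

#### 4.5.2. Weights based on the variogram data

Fix $\epsilon>0$. By (19) and the hypothesis on $\hat a$, there is $K_0$ such that, for large $n$, the event

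$$
\{V_f(\hat a)\le K_0\ell^{2\nu}\} \tag{21}
$$

has probability at least $1-\epsilon/4$ under $f$. This event is determined by $\mathcal V$. By (a), its probability under $f+g_n$ is eventually at least $1-\epsilon/2$.

Let $\zeta\in C_c^\infty$ be supported in the unit ball, with $\zeta(0)=1$ and $|\zeta|\le1$. Put $\zeta_r=\zeta((\cdot-s_0)/r)$. Then

$$
\|\zeta_r\|_f^2\le Cr^{-2\nu}\qquad(r\le1). \tag{22}
$$

Take $r=t\ell$, with a large constant $t$ depending on $K_0$. On the event (21), inequalities (6) and (22) give

$$
\Big|1-\sum_i\hat a_i\zeta_r(s_i)\Big|^2\le CK_0t^{-2\nu}\le\tfrac14 .
$$

Let $n_t$ be the number of sites within distance $t\ell$ of $s_0$. On the event (21) it is positive, and the squared weights of these sites have sum at least $1/(4n_t)$. For large $n$ these sites lie in $Q_{R\ell}$. By (17), on the intersection of (21) and $E_n$,

$$
V^\circ(\hat a)\ge\frac{\tau^2}{4n_t},\qquad V_{f+g_n}(\hat a)\ge\tau^2\Big(1+\frac1{4n_t}\Big).
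$$

Since $En_t\le Ct^d$, Markov's inequality and (20) prove (c). ∎

### 4.6. Proof of Corollary 3.7

Suppose that $\hat a$ is asymptotically efficient for every field of the stated kind. Let $\tilde f$ be $f$ plus finitely many of the densities $g_n$.

The proof of Theorem 3.6 applies with $\tilde f$ in place of $f$. Condition (S3) holds with new constants, which affect only the speed at which $d_{\mathcal V}(\tilde f,\tilde f+g_n)$ tends to zero. Inequality (22) persists because $\tilde f\ge f$. Inequality (18) persists for small $r$, with its constant doubled, because the added densities contribute $O(r^{2j})$.

Since $\hat a$ is efficient under $\tilde f$, the constant $K_0$ in (21) can be chosen independently of $\tilde f$. There is consequently a constant $c>0$, also independent of $\tilde f$, such that for all large $n$,

$$
P_{\tilde f+g_n}\big(V_{\tilde f+g_n}(\hat a)>(1+c)V^*_{\tilde f+g_n}\big)>\tfrac12 . \tag{23}
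$$

For fixed $n$, inequality (23) persists when a spectral density of sufficiently small integral is added to $\tilde f+g_n$. Indeed, the covariance matrix at $s_0,\dots,s_n$ is almost surely nonsingular. As the added integral tends to zero, the law of the data therefore converges in total variation. The relative change in $V(a)$ also tends to zero almost surely, uniformly in $a$. Fatou's lemma gives the claim.

Choose $n_1<n_2<\cdots$ successively, so that (23) holds at $n_k$ with $\tilde f=f+\sum_{i<k}g_{n_i}$. Since $\int\langle\omega\rangle^2g_n\to0$, we can also arrange that $\sum_k\int\langle\omega\rangle^2g_{n_k}<\infty$ and that the sum of all later terms preserves each earlier inequality.

The density $f+\sum_kg_{n_k}$ defines a fixed isotropic, mean-square differentiable field. Under this field, $\hat a$ is inefficient along the subsequence $(n_k)$, which is a contradiction. ∎
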